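\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HS}{\overline{\mathcal H}_\Sigma}
\newcommand{\US}{\overline{\mathcal U}_\Sigma}
\newcommand{\QS}{\overline{\mathcal Q}_\Sigma}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\red}{\mathrm{red}}

\begin{document}

\title{The Possibilistic Non-Clausal Knowledge Bases\\ with a Horn or q-Horn Clausal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imaz showed that the inconsistency degree of a possibilistic Horn non-clausal base of size $n$ is computable in polynomial time, with the estimate $O(n^5)$. We both enlarge the class and lower the bound. Our two classes are defined through the \emph{reduced clausal form} of a formula, obtained by distributing and then removing repeated literals, tautologies and subsumed clauses. This form can be exponentially large and is never built. Unless stated otherwise, formulas are trees in negation normal form, listed by weight, and time is measured on a word RAM.

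\emph{Firstly,} we perform unit propagation on the reduced form of any formula in time $O(n)$. The best earlier bound known to us is quadratic. This gives the inconsistency degree in time $O(n)$ whenever the reduced form of every cut is Horn, renamable Horn or, more generally, unit-refutation complete.

\emph{Secondly,} when the reduced forms may also be q-Horn, we decide consistency in time $O(n)$ and compute the inconsistency degree in time $O(n\log(k+1))$, where $k$ is the number of distinct weights. No q-Horn valuation is supplied or computed.

\emph{Thirdly,} we examine the limits of these results. Membership in either class is coNP-hard, but the answers can be verified without assuming membership, in time $O(n)$ and $O(nv)$ respectively for $v$ variables. If sub-formulas are shared, the bounds for computing the degree grow by a factor $v$. In that setting an $O(n^{2-\varepsilon})$ algorithm, even for Horn reduced forms, would beat exhaustive search exponentially for the satisfiability of general circuits.

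\medskip
\noindent\textbf{Keywords:} \emph{Possibilistic Logic; Non-Clausal; Horn; q-Horn; Inconsistency Degree; Unit Propagation; Linear Time.}
\end{abstract}

\section{Introduction}

Deduction in possibilistic logic reduces to computing the inconsistency degree $\Inc(\Sigma)$ of a weighted base $\Sigma$ \cite{DLP94}. When the base is non-clausal (NC), each of the two usual translations into clauses has a price. Distribution can produce exponentially many clauses. Naming the sub-formulas keeps the size linear, but it can destroy a unit refutation that the distributed clauses possess.

Imaz \cite{Imaz21b}, building on \cite{Imaz21a}, avoided both translations for the class $\HS$ of \emph{Horn-NC} bases, in which each disjunction has at most one disjunct containing a positive literal. His main theorem is that $\Inc(\Sigma)$ is computable in polynomial time on $\HS$, and the preprint estimates the time as $O(n^5)$. He asks for algorithms of lower degree and for NC versions of the clausal classes beyond Horn.

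On $\HS$ itself a linear bound is routine, because the translation of Plaisted and Greenbaum \cite{PG86} yields Horn clauses once the names of the negative sub-formulas are complemented. The harder case arises when a formula is Horn only after its repeated literals have been merged and its redundant clauses removed. Consider the base
\begin{equation}\label{eq:intro}
\big\{\ \langle(\vee\ \{\wedge\ P\ \neg A\}\ \{\wedge\ P\ \neg B\}):.8\rangle,\ \
\langle(\vee\ \{\wedge\ \neg P\ \neg A\}\ \{\wedge\ \neg P\ \neg B\}):.6\rangle\ \big\}.
\end{equation}
No renaming makes it Horn-NC, and unit propagation does not refute the translation that names its sub-formulas. Yet distributing and merging yields Horn clauses, among them $P$ and $\neg P$.

The closest earlier result for such formulas is due to Roy-Chowdhury and Dalal \cite{RD97}. Their reasoner infers, in quadratic time, exactly the literals that unit propagation infers from the distributed clauses. It already implies that the classes studied here are polynomial: one call per cut suffices for the first class, and one call per cut and literal for the second. Our contribution is to reach linear or near-linear time.

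\textbf{Firstly,} we carry out this propagation in linear time on every NC formula given as a tree. It follows that $\Inc(\Sigma)$ is computable in linear time, for sorted weights, on the class $\US$ of bases whose cuts have a unit-refutation complete reduced clausal form.

\textbf{Secondly,} we treat the larger class $\QS$, in which these forms may also be q-Horn. Unit propagation is incomplete there, and the usual clausal method needs the q-Horn valuation or the binary clauses, neither of which is at hand. We use two passes instead. The first makes possibly wrong decisions and discards the variables on which conflicts occur. The second starts afresh and branches only on the discarded variables.

\textbf{Thirdly,} we show how to verify the answers without knowing that the input belongs to the class. We also give evidence that the restriction to trees cannot be dropped.

The table compares the bounds for tree formulas of total size $n$, with $v$ variables and $k$ distinct weights given in order. The classes satisfy $\HS\subsetneq\US\subsetneq\QS$.

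\begin{center}
\begin{tabular}{lll}
Class & From earlier work & This paper\\ \hline
$\HS$ & $O(n^5)$ in \cite{Imaz21b}; linear via \cite{PG86} & $O(n)$\\
$\US$ & $O(n^2)$ per cut via \cite{RD97} & $O(n)$ in total\\
$\QS$ & $O(n^2v)$ per cut via \cite{RD97} & $O(n)$ per cut, $O(n\log(k+1))$ in total
\end{tabular}
\end{center}

Sections \ref{sec:nc} and \ref{sec:poss} fix the notation. Section \ref{sec:classes} defines the classes and states the main theorems. Section \ref{sec:alg} describes the algorithms, Section \ref{sec:ex} illustrates them, and Section \ref{sec:proofs} proves the theorems. Sections \ref{sec:rel} and \ref{sec:concl} discuss related work and conclude. Section \ref{sec:app} proves the elementary properties of the classes.

\section{Propositional Non-Clausal Logic}\label{sec:nc}

We use the prefix notation of \cite{Imaz21b}. An \emph{NC formula} is built from literals and the constants $\bot,\top$ by conjunctions $\{\wedge\ \varphi_1\ldots\varphi_r\}$ and disjunctions $(\vee\ \varphi_1\ldots\varphi_r)$. It is given as a tree, unless we say that it is a directed acyclic graph (DAG). Its size is its number of nodes and arcs. After a linear-time rewriting, we may assume that all connectives are binary.

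A \emph{clause} is a set of literals. A set of literals is \emph{coherent} if it contains no complementary pair.

\begin{definition}
The \emph{clausal form} $\cl(\varphi)$ is given by $\cl(\top)=\emptyset$, $\cl(\bot)=\{\emptyset\}$, $\cl(\ell)=\{\{\ell\}\}$ and
\begin{align*}
\cl(\{\wedge\ \varphi\ \psi\})&=\cl(\varphi)\cup\cl(\psi),\\
\cl((\vee\ \varphi\ \psi))&=\{C\cup E: C\in\cl(\varphi),\ E\in\cl(\psi)\}.
\end{align*}
The \emph{reduced clausal form} $\red(\varphi)$ is the set of inclusion-minimal coherent members of $\cl(\varphi)$. Both forms are logically equivalent to $\varphi$.
\end{definition}

\begin{definition}
A set $S$ of literals \emph{kills} $\varphi$ if $\varphi$ evaluates to $0$ when the literals in $S$ receive the value $0$ and all other literals receive the value $1$.
\end{definition}

Here $P$ and $\neg P$ are evaluated independently, so every superset of a killing set also kills. The following observation is standard.

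\begin{lemma}\label{lem:kill}
$S$ kills $\varphi$ iff $S$ contains a member of $\cl(\varphi)$. Hence $\red(\varphi)$ consists of the minimal coherent sets that kill $\varphi$.
\end{lemma}

\begin{proof}
This holds for literals and constants. A set kills a conjunction iff it kills one conjunct, and it kills a disjunction iff it kills both disjuncts. These conditions match the two recursive rules for $\cl$.
\end{proof}

\begin{definition}
Let $F$ be a set of coherent clauses, $S$ a coherent set of literals, and $D$ a set of variables that do not occur in $S$. We put
\[
F[S,D]=\{C\setminus S:\ C\in F \text{ contains no complement of a literal of } S \text{ and no variable of } D\}.
\]
We write $F[S]$ for $F[S,\emptyset]$. It is the result of making the literals of $S$ \emph{false}.
\end{definition}

\begin{definition}\label{def:clausal}
Let $F$ be a set of coherent clauses.
\begin{itemize}
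\item $F$ is \emph{unit-refutation complete} (UC) if, for every coherent $S$ such that all clauses of $F[S]$ have at least two literals, $F[S]$ is satisfiable.
\item $F$ is \emph{q-Horn} \cite{BCH90} if there is a \emph{valuation} $\gamma$ from the literals to $\{0,\frac12,1\}$ such that $\gamma(\ell)+\gamma(\neg\ell)=1$ for all $\ell$, and $\sum_{\ell\in C}\gamma(\ell)\le1$ for all $C\in F$.
\end{itemize}
\end{definition}

The first condition is equivalent to del Val's requirement \cite{dV94} that unit propagation refute every unsatisfiable $F[S]$. Indeed, a propagation that finds no refutation ends in some $F[S']$ whose clauses all have at least two literals.

Horn sets are UC, as one sees by making all remaining variables false. The same then holds for renamable Horn sets. More generally, UC equals the class SLUR of \cite{SAFS95}, which also contains the extended Horn sets \cite{GK14}. The q-Horn sets include the renamable Horn sets and all sets of clauses with at most two literals.

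\section{Necessity-Valued Possibilistic Logic}\label{sec:poss}

A \emph{base} $\Sigma$ is a finite set of pairs $\langle\varphi:\alpha\rangle$, where $\varphi$ is an NC formula and $\alpha\in(0,1]$ is a lower bound on its necessity. Let $\alpha_1>\dots>\alpha_k$ be the distinct weights, and put $\alpha_{k+1}=0$. Let $\Phi_i$ be the conjunction of the formulas of weight $\alpha_i$. The \emph{cuts} of $\Sigma$ are
\[
\Psi_i=\{\wedge\ \Phi_1\ldots\Phi_i\}\qquad(1\le i\le k).
\]
We also put $\Psi_0=\top$ and $\Psi_{k+1}=\bot$.

\begin{definition}[\cite{DLP94}]
The \emph{inconsistency degree} $\Inc(\Sigma)$ is $\alpha_i$, where $i$ is the least index such that $\Psi_i$ is inconsistent.
\end{definition}

\noindent\textbf{Cost model.} The base has size $n$, and its variables are numbered $1,\dots,v$ with $v\ge1$. All algorithms are deterministic and run on a RAM with words of $\Theta(\log n)$ bits. Formulas are listed by non-increasing weight. For an unsorted list of $m$ formulas, add the $O(m\log(k+1))$ comparisons needed to sort it.

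\section{The Possibilistic Classes $\US$ and $\QS$}\label{sec:classes}

\subsection{Definition and Properties}

\begin{definition}
A base belongs to $\US$ if $\red(\Psi_i)$ is UC for every cut $\Psi_i$. It belongs to $\QS$ if, for every cut $\Psi_i$, the set $\red(\Psi_i)$ is UC or q-Horn.
\end{definition}

\begin{proposition}\label{prop:incl}
Let $F$ be the union of the reduced clausal forms of the formulas of $\Sigma$. If $F$ is renamable Horn then $\Sigma\in\US$, and if $F$ is q-Horn then $\Sigma\in\QS$. Moreover, $\HS\subsetneq\US\subsetneq\QS$.
\end{proposition}

\begin{proposition}\label{prop:conp}
Membership in $\US$ and membership in $\QS$ are coNP-hard.
\end{proposition}

Both propositions are proved in Section \ref{sec:app}.

\medskip
\noindent\textbf{Remark.} In \cite{Imaz21b} the Horn-NC formulas are characterized as those whose clausal form is Horn. That characterization requires repeated literals to be counted separately, as the base (\ref{eq:intro}) shows.

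\subsection{Main Results}

\begin{theorem}\label{th:main}
Let the formulas of $\Sigma$ be trees, listed by weight.
\begin{enumerate}[(a)]
\item If $\Sigma\in\US$, then $\Inc(\Sigma)$ can be computed in time $O(n)$.
\item If $\Sigma\in\QS$, then the consistency of any cut can be decided in time $O(n)$, and $\Inc(\Sigma)$ can be computed in time $O(n\log(k+1))$.
\end{enumerate}
The algorithms receive only $\Sigma$ as input.
\end{theorem}

In view of Proposition \ref{prop:conp}, it matters that an answer can be checked without testing membership.

\begin{theorem}\label{th:verify}
On an arbitrary base of tree formulas, the value returned by the algorithm for Theorem \ref{th:main}(a) can be checked in time $O(n)$, and the value returned by the algorithm for (b) in time $O(nv)$. Neither check accepts a wrong value. The first accepts whenever $\Sigma\in\US$, and the second whenever $\Sigma\in\QS$.
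\end{theorem}

\begin{theorem}\label{th:dag}
Let the formulas be given as DAGs.
\begin{enumerate}[(a)]
\item The bounds of Theorem \ref{th:main} hold after multiplication by $v$.
\item Let $0<\varepsilon\le1$. Suppose that $\Inc(\{\langle\psi:1\rangle\})$ can be computed in time $O(n^{2-\varepsilon})$ whenever $\red(\psi)$ is Horn. Then the satisfiability of Boolean circuits with $u$ inputs and $s$ binary gates can be decided in time $O(2^{(1-\varepsilon/2)u}(s+u)^2)$.
\end{enumerate}
\end{theorem}

\section{Possibilistic Unit Propagation on the Reduced Form}\label{sec:alg}

Until Subsection \ref{sub:sweep}, we work with one NC formula $\psi$ of size $n$.

\subsection{Critical Literals}

\begin{definition}
A literal $\ell$ is \emph{critical} for $S$ if $S\cup\{\ell\}$ kills $\psi$.
\end{definition}

Critical literals will stand for the unit clauses of the reduced form. The following data structure, called the \emph{monitor}, keeps track of all of them at once.

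\begin{theorem}\label{th:monitor}
Let $\psi$ be any NC formula of size $n$, given as a tree. Let $S$ grow from $\emptyset$ by on-line insertions of distinct literals. In total time $O(n)$, including preprocessing, one can maintain a flag telling whether $S$ kills $\psi$ and, for each literal occurring in $\psi$, a flag telling whether it is critical. Each such literal is appended to a queue when it becomes critical.
\end{theorem}

A literal that does not occur in $\psi$ is not critical as long as $S$ does not kill $\psi$.

\subsection{States and Rules}

\begin{definition}
A \emph{state} is a pair $(S,D)$. Here $S$ is a coherent set of literals that does not kill $\psi$, and $D$ is a set of \emph{discarded} variables, none of which occurs in $S$. A variable and its two literals are \emph{free} if the variable occurs in neither $S$ nor $D$. The state is \emph{closed} if no free literal is critical.
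\end{definition}

\emph{Propagation} removes literals $\ell$ from the queue until the queue is empty. It ignores those that are not free and applies one of two rules to the others.

\begin{itemize}
\item \underline{Unit}: if $\neg\ell$ is not critical, insert $\neg\ell$ into $S$, which makes $\ell$ true.
\item \underline{Clash}: if $\neg\ell$ is critical too, there is a \emph{clash} on the variable of $\ell$. \emph{Plain} propagation halts. \emph{Tolerant} propagation adds the variable to $D$ and continues.
\end{itemize}

Only free, non-critical literals are inserted, so states lead to states. A propagation that does not halt at a clash ends in a closed state.

\subsection{Runs and Races}

Let $\ell$ be free in a closed state. The \emph{run from $\ell$} inserts $\neg\ell$ into $S$ and then performs plain propagation. It \emph{fails} if it meets a clash, and \emph{succeeds} otherwise.

A \emph{race} on a free variable $x$ executes the runs from $x$ and from $\neg x$ on two copies of the memory, alternating between them after each machine instruction. If one run fails, the other continues alone. The race ends as soon as one run succeeds or both have failed. Its \emph{winner} is the successful run or, if there is none, the run that failed last. The computation goes on from the state reached by the winner. Such interleaving goes back to Even, Itai and Shamir \cite{EIS76}.

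\subsection{Finding $\Inc(\Sigma)$ in $\US$}\label{sub:sweep}

Take new variables $W_1,\dots,W_k$, which are never regarded as free. Build one monitor for
\[
\psi=\{\wedge\ (\vee\ W_1\ \Phi_1)\ \ldots\ (\vee\ W_k\ \Phi_k)\}.
\]

\noindent\textbf{Sweep}$(\Sigma)$
\begin{enumerate}[(1)]
\item For $i=1,\dots,k$, do the following. Insert $W_i$ into $S$. If $S$ kills $\psi$, return $\alpha_i$. Otherwise perform plain propagation, and return $\alpha_i$ if it meets a clash.
\item Return $0$.
\end{enumerate}

\subsection{Finding $\Inc(\Sigma)$ in $\QS$}

An explicit q-Horn set can be solved by propagating units and then solving the binary clauses that remain. For NC formulas, even detecting a binary clause meets an obstacle.

\begin{proposition}\label{prop:binary}
Let $0<\varepsilon\le1$. Suppose one can decide in time $O(n^{2-\varepsilon})$ whether $\red(\psi)$ has a two-literal clause, for trees $\psi$ with only negative literals. Then the validity of NC formulas of size $s$ with $u$ variables can be decided in time $O(2^{(1-\varepsilon/2)u}s^2)$.
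\end{proposition}

The following procedure never looks for binary clauses.

\medskip
\noindent\textbf{Test}$(\psi)$
\begin{enumerate}[(1)]
\item If $\emptyset$ kills $\psi$, or if plain propagation from $(\emptyset,\emptyset)$ meets a clash, return \emph{inconsistent}. Otherwise let $(S_0,\emptyset)$ be the closed state reached.
\item \emph{First pass.} While some variable $x$ is free, race on $x$. If both runs fail, resume the winner at its clash, using tolerant propagation. Let $(S_1,D_1)$ be the final state.
\item \emph{Second pass.} Go back to $(S_0,\emptyset)$ by rebuilding the monitor and repeating Step (1). For each $x\in D_1$ in turn, race on $x$ if it is still free. If both runs fail, return \emph{inconsistent}.
\item Return \emph{consistent}.
\end{enumerate}

The inconsistency degree is then found by the usual binary search on the cuts \cite{Lang00}.

\medskip
\noindent\textbf{Search}$(\Sigma)$
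\begin{enumerate}[(1)]
\item Put $a=0$ and $b=k+1$.
\item While $b-a>1$, let $i=\lfloor(a+b)/2\rfloor$. Put $a=i$ if \textbf{Test}$(\Psi_i)$ returns \emph{consistent}, and $b=i$ otherwise.
\item Return $\alpha_b$.
\end{enumerate}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}\label{ex:horn}
The two formulas of the base (\ref{eq:intro}) have the Horn reduced forms
\[
\{\{P\},\{\neg A,\neg B\}\}\qquad\text{and}\qquad\{\{\neg P\},\{\neg A,\neg B\}\}.
\]
The base is not in $\HS$, since $P$ occurs in both disjuncts of its first formula. \textbf{Sweep} proceeds as follows.
\begin{itemize}
\item After $W_1$ is inserted, $P$ is critical and $\neg P$ is not. So $\neg P$ enters $S$.
\item After $W_2$ is inserted, $S$ kills $\psi$. The answer is $\Inc(\Sigma)=.6$.
\end{itemize}
\end{example}

\begin{example}\label{ex:qhorn}
Let $\Sigma=\{\langle\varphi:.9\rangle,\langle H:.4\rangle\}$, where
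\[
\varphi=(\vee\ \neg H\ \{\wedge\ (\vee\ P\ Q)\ (\vee\ P\ \neg Q)\ (\vee\ \neg P\ Q)\ (\vee\ \neg P\ \neg Q)\}).
\]
Both cuts have q-Horn reduced forms, with $\gamma(H)=1$ and $\gamma(P)=\gamma(Q)=\frac12$. The choice $S=\{\neg H\}$ shows that $\red(\Psi_1)$ is not UC. Consider \textbf{Test}$(\Psi_1)$.
\begin{itemize}
\item Step (1) gives $S_0=\emptyset$.
\item In the first pass either run on $H$ would succeed. Suppose that the run from $H$ wins. This is a wrong decision, since no model of $\varphi$ makes $H$ true.
\item Both runs on $P$ now clash on $Q$. So $Q$ is discarded and $D_1=\{Q\}$.
\item The second pass races on $Q$ from $S_0$, and the winner succeeds. The answer is \emph{consistent}, which is correct.
\end{itemize}
For $\Psi_2$, Step (1) gives $S_0=\{\neg H\}$, and racing on $P$ again gives $D_1=\{Q\}$. This time both runs of the second pass clash on $P$. Hence $\Inc(\Sigma)=.4$.
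\end{example}

\section{Correctness and Complexity}\label{sec:proofs}

We first build the monitor, then analyze the algorithms, and finally give the reductions.

A \emph{signal} is a Boolean flag that can only change from off to on. Suppose that signals are defined acyclically, each by an $\wedge/\vee$ expression of constant size in other signals and in external inputs. Forward chaining, as in \cite{DG84}, then keeps them up to date in total time linear in their number.

We also use three standard facts on rooted trees. Lowest common ancestors can be found in constant time after linear preprocessing \cite{BF00}. The Cartesian tree of a sequence can be built in linear time \cite{BF00}. A batch of queries for the ancestor of a given node at a given depth can be answered in linear time, by a depth-first traversal that keeps the current branch in an array.

\subsection{Watching Paths in a Tree}

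\begin{lemma}\label{lem:paths}
Let $T$ be a rooted binary tree with $t$ nodes. Let $r$ \emph{requests} be given, each a path specified by a node and one of its ancestors. The arcs of $T$ are initially shut and are opened on-line. In total time $O(t+r)$, one can report each request as soon as all its arcs are open.
\end{lemma}

\begin{proof}
Empty paths are reported at the start. Put $b=\lceil\log_2(t+1)\rceil$. A table of size $2^b=O(t)$ gives the highest set bit of any $b$-bit word in constant time.

\smallskip
\emph{Blocks.} Process $T$ bottom-up. Let $c(p)$ be $1$ plus the sum of $c(q)$ over the unmarked children $q$ of $p$. Mark $p$ if $c(p)\ge b$ or if $p$ is the root. We count a node among its own ancestors. A marked node $p$ is then the nearest marked ancestor of exactly $c(p)\le2b-1$ nodes, and there are at most $t/b+1$ marked nodes.

The \emph{block} of $p$ consists of the arcs from these $c(p)$ nodes to their children. It is a tree rooted at $p$ with fewer than $4b$ arcs. The blocks partition the arcs of $T$. A path is \emph{local} if it lies in one block.

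The path from a marked node to its nearest marked proper ancestor is local, and we call it a \emph{link}. The links form a tree $M$ on the marked nodes.

A request that contains no marked node is local. Cut every other request at its lowest and highest marked nodes. This gives two local paths and one chain of links, any of which may be empty. The lowest cutting point is the nearest marked ancestor of the lower end. The highest is the upper end if that end is marked. Otherwise it is the ancestor in $M$ of the lowest cutting point that lies one level below the nearest marked ancestor of the upper end. So all cutting points are found in time $O(t+r)$.

\smallskip
\emph{Chains of links.} For each marked $p$ and each $j$ such that $p$ has depth at least $2^j$ in $M$, let the signal $J(p,j)$ say that the $2^j$ links above $p$ are entirely open. The signal $J(p,0)$ is supplied by a local request. The others satisfy
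\[
J(p,j+1)=J(p,j)\wedge J(p',j),
\]
where $p'$ lies $2^j$ links above $p$. There are $O((t/b+1)b)=O(t)$ such signals.

A chain of $L\ge1$ links is the union of two chains of $2^{\lfloor\log_2L\rfloor}$ links. Each original request is therefore a conjunction of at most two signals $J$ and two local requests. It remains to serve at most $2r+t/b$ local requests.

\smallskip
\emph{Local requests.} Consider a block with $r'$ non-empty local requests. Its open arcs divide its nodes into components. At the top node of each component $X$, store a vector $\beta(X)$ of $r'$ bits that marks the requests with exactly one end in $X$. A vector occupies $\lceil r'/b\rceil$ words of $b$ bits. Initially the components are single nodes, so initialization takes time $O(b+r')$.

Opening an arc merges two components $X$ and $Y$. The requests completed at that moment are those with one end in each of them. They are the set bits of $\beta(X)\ \mathrm{AND}\ \beta(Y)$. The vector of the new component is $\beta(X)\ \mathrm{XOR}\ \beta(Y)$. This costs $O(1+r'/b)$, plus $O(1)$ for each reported request.

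The tops of $X$ and $Y$ are found in constant time. One is the lower end of the opened arc. The other is the lower end of the nearest shut arc above the opened one, or the root of the block if there is no such arc. To find it, number the arcs of the block in preorder. Keep a mask of the shut arcs and, for each node, a mask of the arcs above it in the block. The required arc is the highest set bit in the intersection of two such masks, each of fewer than $4b$ bits.

The block has fewer than $4b$ openings, so it costs $O(b+r')$ in total. The sum over all blocks is $O(t+r)$.
\end{proof}

\subsection{The Monitor}

\begin{proof}[Proof of Theorem \ref{th:monitor}]
Identify each node of the binary tree of $\psi$ with its sub-formula. Let the signal $\mathrm{dead}(p)$ say that $S$ kills $p$. For a conjunction it is the $\vee$ of the children's signals, and for a disjunction it is their $\wedge$.

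Declare the arc between a node and its parent \emph{open} if the parent is a conjunction or the sibling is dead. Open arcs remain open as $S$ grows.

\smallskip
\emph{A small tree for each literal.} Let the literal $\ell$ label $m_\ell\ge1$ leaves. Let $V_\ell$ consist of these leaves and of the nodes both of whose children contain $\ell$. Under the ancestor relation, $V_\ell$ is a binary tree with $2m_\ell-1$ nodes.

Its in-order sequence consists of the $\ell$-leaves from left to right, with the lowest common ancestor of each consecutive pair placed between them. Its shape is the Cartesian tree of the depths in this sequence. Hence all the trees $V_\ell$ together have size $O(n)$ and can be built in time $O(n)$.

For $p\in V_\ell$, let $\hat p$ be the highest ancestor of $p$ that contains the same $\ell$-leaves as $p$. If $p$ is the root of $V_\ell$, then $\hat p$ is the root of $\psi$. Otherwise $\hat p$ is the ancestor of $p$ one level below the parent of $p$ in $V_\ell$. Submit the path from $p$ to $\hat p$ as a request to Lemma \ref{lem:paths}, and let the signal $\mathrm{path}(\ell,p)$ say that all its arcs are open. There are $O(n)$ requests.

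\smallskip
\emph{The equations.} For $p\in V_\ell$, let $\mathrm{low}(\ell,p)$ say that $S\cup\{\ell\}$ kills $p$, and let $\mathrm{high}(\ell,p)$ say that it kills $\hat p$. If $p$ is a leaf, then $\mathrm{low}(\ell,p)$ is on. Otherwise let $p_1,p_2$ be the children of $p$ in $V_\ell$. Its children in $\psi$ are $\hat p_1$ and $\hat p_2$, so
\[
\mathrm{low}(\ell,p)=
\begin{cases}
\mathrm{high}(\ell,p_1)\vee\mathrm{high}(\ell,p_2)&\text{if $p$ is a conjunction,}\\
\mathrm{high}(\ell,p_1)\wedge\mathrm{high}(\ell,p_2)&\text{if $p$ is a disjunction.}
\end{cases}
\]
We claim that
\begin{equation}\label{eq:high}
\mathrm{high}(\ell,p)=\mathrm{dead}(\hat p)\vee\big(\mathrm{low}(\ell,p)\wedge\mathrm{path}(\ell,p)\big).
\end{equation}
The right side implies the left, because $S\cup\{\ell\}$ kills every dead node, and being killed by $S\cup\{\ell\}$ passes upwards through an open arc.

For the converse, suppose that $\hat p$ is killed by $S\cup\{\ell\}$ but not by $S$. Let $q\ne p$ be a node of the path with this property. Let $q_1$ be its child on the path and $q_2$ its other child. Since $\ell$ does not occur in $q_2$, the set $S\cup\{\ell\}$ kills $q_2$ iff $q_2$ is dead.
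\begin{itemize}
\item If $q$ is a conjunction, neither child is dead. So $S\cup\{\ell\}$ must kill $q_1$.
\item If $q$ is a disjunction, $S\cup\{\ell\}$ kills both children. So $q_2$ is dead, and therefore $q_1$ is not.
\end{itemize}
In both cases the arc between $q$ and $q_1$ is open, and $q_1$ is killed by $S\cup\{\ell\}$ but not by $S$. Descending to $p$ proves (\ref{eq:high}).

These equations define $O(n)$ signals acyclically, and Lemma \ref{lem:paths} supplies the path signals in total time $O(n)$. The literal $\ell$ is critical iff $\mathrm{high}(\ell,p)$ is on at the root $p$ of $V_\ell$.
\end{proof}

\subsection{States and Races}

From now on $F=\red(\psi)$.

\begin{lemma}\label{lem:state}
Let $(S,D)$ be a state.
\begin{enumerate}[(a)]
\item The empty clause is not in $F[S,D]$, and a free literal $\ell$ is critical iff $\{\ell\}\in F[S,D]$. Thus the state is closed iff all clauses of $F[S,D]$ have at least two literals.
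\item A model of $\psi$ that falsifies all literals of $S$ satisfies every critical literal. Thus the Unit rule preserves these models, and a clash shows that there are none.
\item If $D=\emptyset$ and no variable is free, then the interpretation that falsifies $S$ is a model of $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:kill}, no clause of $F$ is contained in $S$. If $\ell$ is free, then $S\cup\{\ell\}$ is coherent. So it kills $\psi$ iff $C\setminus S=\{\ell\}$ for some $C\in F$. Such a clause $C$ contains no complement of a literal of $S$ and no variable of $D$.

(b) and (c) hold because an interpretation is a model of $\psi$ iff the set of literals it falsifies does not kill $\psi$.
\end{proof}

By (a), plain propagation from $(\emptyset,\emptyset)$ is exactly unit propagation on $\red(\psi)$. The next lemma shows in particular that it takes linear time.

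\begin{lemma}\label{lem:race}
Let $\psi$ be a tree. A computation that starts with a new monitor and consists of insertions, propagations and races takes total time $O(n)$.
\end{lemma}

\begin{proof}
First leave out the losing runs. What remains is a single history in which $S$ and $D$ only grow. Each literal is inserted at most once and queued at most once, and each variable is discarded at most once. By Theorem \ref{th:monitor}, this history costs $O(n)$.

Keep two identical copies of the memory, and perform the work outside races on both. During a race, each run logs the addresses it writes and their old contents. If the winner executes $t$ instructions, the loser executes at most $t+1$. Undoing the loser's writes and copying the winner's makes the copies identical again in time $O(t)$. The total time is therefore within a constant factor of the cost of the single history.
\end{proof}

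\subsection{Correctness of Sweep}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Let $S'$ be a set of literals on the variables of $\Sigma$. Then $S'\cup\{W_1,\dots,W_i\}$ kills $\psi$ iff $S'$ kills $\Psi_i$. In round $i$ the monitor therefore acts as a monitor for $\Psi_i$, with $S'=S\setminus\{W_1,\dots,W_i\}$.

Throughout round $i$, every model of $\Psi_i$ falsifies $S'$. This follows by induction from Lemma \ref{lem:state}(b) and from $\Psi_i\models\Psi_{i-1}$. So if \textbf{Sweep} returns in round $i$, then $\Psi_i$ is inconsistent. This part holds for every base.

If round $i$ ends without returning, then $(S',\emptyset)$ is a closed state for $\Psi_i$. Since $\red(\Psi_i)$ is UC, Lemma \ref{lem:state}(a) shows that $\Psi_i$ is consistent. Hence the answer is $\Inc(\Sigma)$. The time is $O(n)$ by Lemma \ref{lem:race}.
\end{proof}

\subsection{Correctness of Test and Search}

\begin{lemma}\label{lem:uc}
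If $F$ is UC, then \textbf{Test}$(\psi)$ is correct. If moreover $\psi$ is consistent, then $D_1=\emptyset$ and the first pass yields a model.
\end{lemma}

\begin{proof}
An answer given in Step (1) is correct for any formula, by Lemma \ref{lem:state}(b). Suppose that Step (1) gives no answer. In each closed state $(S,\emptyset)$ the set $F[S]$ is satisfiable, so some model of $\psi$ falsifies $S$. In particular $\psi$ is consistent.

By Lemma \ref{lem:state}(b), a run from a literal that is true in this model cannot fail. So every race has a successful winner, and nothing is discarded. The answer is \emph{consistent}, and Lemma \ref{lem:state}(c) gives the model.
\end{proof}

For the next four lemmas, let $F$ be q-Horn and fix a valuation $\gamma$. It is used only in the analysis. Call a variable and its literals \emph{neutral} if these literals have value $\frac12$. Let $K(S)$ be the set of clauses of $F[S]$ that consist of exactly two literals, both neutral.

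\begin{lemma}\label{lem:gamma}
Start a run from $\ell$ in a closed state, and possibly continue it by tolerant propagation. Every literal $\ell'$ that is free and critical at some moment satisfies $\gamma(\ell')\le\gamma(\ell)$. Consequently:
\begin{enumerate}[(a)]
\item if $\gamma(\ell)=0$, there is no clash;
\item if $\ell$ is neutral, every inserted literal has value at least $\frac12$, and every clash is on a neutral variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(S,D)$ be the starting state, and use induction on time. Each literal inserted so far is the complement of $\ell$ or of an earlier free critical literal. Its value is therefore at least $1-\gamma(\ell)$.

Let $\ell'$ be free and critical now. By Lemma \ref{lem:state}(a), some clause of $F[S,D]$ consists of $\ell'$ and of literals inserted during the run. Since $(S,D)$ is closed, the clause contains at least one inserted literal. Its values sum to at most $1$, so $\gamma(\ell')\le\gamma(\ell)$.

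At a clash on $y$ we get $1=\gamma(y)+\gamma(\neg y)\le2\gamma(\ell)$, with both terms at most $\gamma(\ell)$. This gives (a) and (b).
\end{proof}

The next lemma is the classical reason why q-Horn sets are tractable \cite{BCH90}.

\begin{lemma}\label{lem:krom}
If $(S,\emptyset)$ is closed and $K(S)$ is satisfiable, then $F[S]$ is satisfiable.
\end{lemma}

\begin{proof}
Interpret the free neutral variables so as to satisfy $K(S)$, and make all free literals of value $0$ true. A clause of $F[S]$ with no literal of value $0$ has at least two literals, each of value at least $\frac12$. It therefore belongs to $K(S)$.
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose that a successful run from a neutral literal leads from the closed state $(S,\emptyset)$ to $(S',\emptyset)$. Then $K(S')\subseteq K(S)$. If $F[S]$ is satisfiable, so is $F[S']$.
\end{lemma}

\begin{proof}
A clause of $K(S')$ arises from a clause of $F[S]$ by deleting inserted literals. These have value at least $\frac12$ by Lemma \ref{lem:gamma}(b). The two remaining literals already have total value $1$, so nothing was deleted. This proves the inclusion.

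If $F[S]$ is satisfiable, then so is its subset $K(S')$, and Lemma \ref{lem:krom} applies to the closed state $(S',\emptyset)$.
\end{proof}

\begin{lemma}\label{lem:test}
If $F$ is q-Horn, then every variable of $D_1$ is neutral and \textbf{Test}$(\psi)$ is correct.
\end{lemma}

\begin{proof}
As before, we may assume that Step (1) gives no answer. By Lemma \ref{lem:state}(b), $\psi$ is then consistent iff $F[S_0]$ is satisfiable.

\smallskip
\emph{Discarded variables are neutral.} The first pass discards variables only after both runs on some $x$ have failed. By Lemma \ref{lem:gamma}(a), neither $x$ nor $\neg x$ has value $0$, so $x$ is neutral. By Lemma \ref{lem:gamma}(b), all variables discarded when the winner is resumed are neutral. This holds whatever decisions were made earlier.

\smallskip
\emph{The answer ``inconsistent'' is correct.} All races of the second pass are on neutral variables. Suppose that $\psi$ is consistent. By Lemma \ref{lem:safe} and induction, $F[S]$ is satisfiable at the start of each race. By Lemma \ref{lem:state}(b), the two runs cannot both fail.

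\smallskip
\emph{The answer ``consistent'' is correct.} Let the second pass end in the closed state $(S_2,\emptyset)$, and let $E\in K(S_2)$. By Lemma \ref{lem:safe}, $E\in K(S_0)$. Hence $E=C\setminus S_0$ for some $C\in F$.

No variable of $D_1$ is free in $(S_2,\emptyset)$, so $E$ contains none of them. Every variable outside $D_1$ occurs in $S_1$. Let $\omega$ be an interpretation that falsifies $S_1$. If $\omega$ falsified $E$, we would therefore have $E\subseteq S_1$. Since $S_0\subseteq S_1$, this would give $C\subseteq S_1$. But $S_1$ does not kill $\psi$, so this is impossible.

Thus $\omega$ satisfies $K(S_2)$. By Lemma \ref{lem:krom}, $F[S_2]$ is satisfiable, and so $\psi$ is consistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
\textbf{Test} is correct on every cut, by Lemmas \ref{lem:uc} and \ref{lem:test}. Each pass scans the variables once and, together with Step (1), takes time $O(n)$ by Lemma \ref{lem:race}. \textbf{Search} makes at most $\lceil\log_2(k+1)\rceil$ calls to \textbf{Test}.
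\end{proof}

\subsection{Verifying the Answers}

\begin{proof}[Proof of Theorem \ref{th:verify}]
An answer $\alpha_i$ is correct iff $\Psi_i$ is inconsistent and $\Psi_{i-1}$ is consistent. Nothing has to be checked for $\Psi_0$ or $\Psi_{k+1}$.

For \textbf{Sweep}, we showed that $\Psi_i$ is inconsistent whatever the base. Run Steps (1) and (2) of \textbf{Test}$(\Psi_{i-1})$, and accept iff they are completed with $D_1=\emptyset$. This takes time $O(n)$. It is sound by Lemma \ref{lem:state}(c), and it accepts on $\US$ by Lemma \ref{lem:uc}.

For \textbf{Search}, we check the two answers of \textbf{Test} separately.

\smallskip
\emph{Inconsistency of $\psi=\Psi_i$.} An answer from Step (1) is always sound. Otherwise both runs on some $x$ failed in a state $(S,\emptyset)$ of the second pass. Repeat these two runs from $(S_0,\emptyset)$, and require that both fail. This takes time $O(n)$ and is sound by Lemma \ref{lem:state}(b).

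We show that both do fail if $\Sigma\in\QS$. By Lemma \ref{lem:uc}, $F$ is then q-Horn, and $x$ is neutral by Lemma \ref{lem:test}. Suppose that the run from $\ell\in\{x,\neg x\}$ succeeds when started in $(S_0,\emptyset)$, and ends in $(S^*,\emptyset)$. Then $\neg\ell\in S^*$. We claim that $\neg\ell'\in S^*$ for each neutral $\ell'$ that is free and critical during the failed run from $\ell$.

Use induction on time. As in Lemma \ref{lem:gamma}, some clause of $F[S]$ consists of $\ell'$ and at least one inserted literal, and all inserted literals have value at least $\frac12$. This clause must be $\{\ell',\neg\ell''\}$, where $\ell''$ is neutral and is either $\ell$ or an earlier free critical literal. It lies in $K(S)$, and hence in $K(S_0)$ by Lemma \ref{lem:safe}. By induction $\neg\ell''\in S^*$. Since $(S^*,\emptyset)$ is closed, it follows that $\neg\ell'\in S^*$.

The failed run clashes on a neutral variable. So both literals of that variable lie in $S^*$, which contradicts coherence.

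\smallskip
\emph{Consistency of $\psi=\Psi_{i-1}$.} If $D_1=\emptyset$, the first pass has found a model. Otherwise fix the variables one at a time. Give a variable the value $1$ if \textbf{Test} declares the resulting formula consistent, and the value $0$ if not. Require that the final interpretation satisfy $\psi$. This is sound and takes time $O(nv)$.

If $\Sigma\in\QS$ and $D_1\neq\emptyset$, then $F$ is q-Horn. By Lemma \ref{lem:kill}, replacing $\ell$ by $\bot$ and $\neg\ell$ by $\top$ gives a formula whose reduced form consists of the minimal members of $F[\{\ell\}]$. This set is q-Horn again. So all calls to \textbf{Test} are correct, and a model is found.
\end{proof}

\subsection{Shared Sub-formulas and Binary Clauses}

\begin{proof}[Proof of Theorem \ref{th:dag}]
(a) Keep $2v+1$ copies of the signals $\mathrm{dead}$: one for $S$, and one for $S\cup\{\ell\}$ for each literal $\ell$ on the variables of $\Sigma$. The $W_i$ need no copies, since they are never free. This is a monitor of total cost $O(nv)$. The tree structure was used in the proof of Theorem \ref{th:main} only to bound the cost of the monitor.

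(b) Let $\Gamma$ be a circuit with $u$ inputs and $s$ binary gates. We may assume that $u=2h\ge2$ and that $\Gamma$ is an NC DAG of size $O(s+u)$. Put $N=2^h-1$, and let $a_0,\dots,a_N$ be the assignments to the first $h$ inputs. On new variables $P_1,\dots,P_N$, define the clauses
\[
T_i=\{\neg P_1,\dots,\neg P_i,P_{i+1}\}\quad(0\le i<N),\qquad T_N=\{\neg P_1,\dots,\neg P_N\}.
\]
By sharing prefixes, all of them fit in a DAG of size $O(N)$. They have two properties.
\begin{itemize}
\item For $i<j$, the set $T_i\cup T_j$ contains $P_{i+1}$ and $\neg P_{i+1}$.
\item An interpretation $\omega$ falsifies exactly one of them, namely $T_{i(\omega)}$, where $i(\omega)$ is the length of the longest prefix of true variables. Every index occurs as some $i(\omega)$.
\end{itemize}

For each literal $\lambda$ on the first $h$ inputs, let $G_\lambda$ be the conjunction of those $T_i$ for which $a_i$ falsifies $\lambda$. Then $\omega(G_\lambda)=a_{i(\omega)}(\lambda)$.

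For each assignment $b$ to the last $h$ inputs, take a copy of $\Gamma$. In it, replace each literal $\lambda$ on the first $h$ inputs by $G_\lambda$, and each other literal by its value under $b$. Let $\psi$ be the disjunction of these $2^h$ copies. It can be built in time and size $O(2^h(s+u))$.

We have $\omega(\psi)=\max_b\Gamma(a_{i(\omega)},b)$. Hence $\Inc(\{\langle\psi:1\rangle\})=0$ iff $\Gamma$ is satisfiable.

Every member of $\cl(\psi)$ is a union of some of the $T_i$. By the first property, a coherent member is empty or equal to a single $T_i$. So $\red(\psi)$ is Horn, and the assumed algorithm decides the satisfiability of $\Gamma$ in time $O(2^{(2-\varepsilon)h}(s+u)^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Let $\Gamma$ be a tree of size $s$ with $u=2h$ variables. Take a variable $X_a$ for each assignment $a$ to the first half, and a variable $Y_b$ for each assignment $b$ to the second half.

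Replace each literal $\lambda$ on the first half by the conjunction of the $\neg X_a$ such that $a$ falsifies $\lambda$. Do the same on the second half with the $\neg Y_b$, and call the result $\Gamma'$. Let $\psi$ be the disjunction of $\Gamma'$, of the conjunction of all the $\neg X_a$, and of the conjunction of all the $\neg Y_b$. It is a tree of size $O(2^hs)$ with only negative literals.

Every killing set contains some $\neg X_a$ and some $\neg Y_b$. The set $\{\neg X_a,\neg Y_b\}$ kills $\psi$ iff $\Gamma(a,b)=0$. By Lemma \ref{lem:kill}, $\red(\psi)$ has a two-literal clause iff $\Gamma$ is not valid. The stated bound follows.
\end{proof}

\section{Related and Future Work}\label{sec:rel}

$\Box$ \underline{Non-clausal propagation.}

Altamirano and Escalada-Imaz \cite{AE00} gave linear algorithms for syntactically restricted Horn-like formulas, and Imaz \cite{Imaz21a,Imaz21b} introduced the Horn-NC classes. Unlike our classes, Horn-NC is recognizable in linear time. The idea of obtaining the strength of clausal propagation without building the clauses is that of Roy-Chowdhury and Dalal \cite{RD97}. Theorem \ref{th:monitor} makes it linear for trees in negation normal form. The division into small blocks in Lemma \ref{lem:paths} follows the technique of Gabow and Tarjan \cite{GT85}.

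\medskip
\noindent$\Box$ \underline{Clausal classes.}

On explicit clauses, interleaved propagation gives linear algorithms for binary clauses \cite{EIS76} and for SLUR. The latter observation is attributed to Truemper in \cite{GK14}. Del Val \cite{dV00} gave related algorithms for 2-SAT and renamable Horn. Explicit q-Horn sets can be recognized and solved in linear time by computing a valuation \cite{BCH90,BHS94}. To our knowledge, the use of tolerant propagation to find enough neutral variables without a valuation is new.

\medskip
\noindent$\Box$ \underline{Shared sub-formulas.}

Both of our reductions use the familiar device of splitting the inputs and listing the partial assignments, as in \cite{PW10}. Theorem \ref{th:dag}(b) is a reduction, not an unconditional lower bound. It starts from general circuits and does not rely on the Exponential Time Hypothesis, whose refutation has been announced \cite{OAI26}. Williams \cite{Wil13} proved that a superpolynomial saving over exhaustive search, for the satisfiability of circuits of every polynomial size, implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. The algorithm assumed in Theorem \ref{th:dag}(b) would therefore prove this separation.

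\medskip
\noindent$\Box$ \underline{Open questions.}

We do not know whether the factor $\log(k+1)$ can be removed from Theorem \ref{th:main}(b). Also, \textbf{Test} may establish consistency without producing a model, and our method for finding one takes time $O(nv)$. A linear method would make verification on $\QS$ linear too.

\section{Conclusions}\label{sec:concl}

The tractability theorem for Horn-NC bases extends to strictly larger classes, at nearly the cost of reading the input. For tree formulas listed by weight, the inconsistency degree is computable in linear time when all cuts have a unit-refutation complete reduced form. It is computable in time $O(n\log(k+1))$ when these forms may also be q-Horn. The bounds depend only on the size of the NC base, although the reduced forms can be exponentially larger. With shared sub-formulas the problem remains polynomial, but a running time of $O(n^{2-\varepsilon})$ would yield exponentially faster circuit satisfiability.

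\section{Proofs of the Propositions of Section \ref{sec:classes}}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:incl}]
The clausal form of a conjunction is the union of the clausal forms of its conjuncts. So $\red(\Psi_i)\subseteq F$ for every cut. Being renamable Horn and being q-Horn both pass to subsets, and renamable Horn sets are UC. This proves the first two claims.

A formula without positive literals has only clauses without positive literals. By induction, every clause of a Horn-NC formula therefore has at most one positive literal. Hence $\HS\subseteq\US$, and $\US\subseteq\QS$ holds by definition. Examples \ref{ex:horn} and \ref{ex:qhorn} show that both inclusions are strict.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conp}]
We reduce from the validity of an NC formula $\varphi$. Let $G$ consist of the eight coherent three-literal clauses on three new variables. Put $\psi=(\vee\ \varphi\ G)$ and $\Sigma=\{\langle\psi:1\rangle\}$. Since the variables are disjoint,
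\[
\red(\psi)=\{C\cup E: C\in\red(\varphi),\ E\in G\}.
\]
If $\varphi$ is valid, then $\red(\varphi)$ and $\red(\psi)$ are empty, and $\Sigma\in\US$.

Otherwise let $S$ be the set of literals on the variables of $\varphi$ that are false in some counter-model. Then $\red(\psi)[S]=G$, which is unsatisfiable and has only three-literal clauses. So $\red(\psi)$ is not UC.

Moreover, the all-positive and all-negative clauses of $G$ together have value $3$ under any valuation, and each is contained in a clause of $\red(\psi)$. So $\red(\psi)$ is not q-Horn either, and $\Sigma\notin\QS$.
\end{proof}

\end{document}
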